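# A short proof of the error bounds for the nonintrusive approximation of limits of matrix power algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Casenave, Akkari, Charles and Rey use the Empirical Interpolation Method (EIM) to approximate inverses, log-determinants and other limits of power algorithms from $N$ evaluations. The matrices have an affine decomposition with continuous coefficients on a compact parameter set. We derive both of their mean-square error bounds from one linear identity and one estimate, and gain a factor $N$ in the stability terms. The bounds for exact interpolation follow when the EIM residual vanishes in the norm used for the analysis. Convergence for inverses and log-determinants then follows if the power algorithm converges geometrically and a stability factor grows subexponentially. The original work treats the conditions on the residual and on the stability factor as automatic. A scalar example shows that the conclusions can fail without them.

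## 1 Introduction

Optimization and uncertainty quantification often require the inverse, or the logarithm of the determinant (log-det), of a large matrix at many parameter values. A nonintrusive method computes this quantity at a few parameter values and combines the results, leaving the solver unchanged.

Casenave, Akkari, Charles and Rey [4] obtain such a method by applying the EIM [1, 9] to the monomials in the coefficients of an affine decomposition. Their main results are two error bounds and a corollary for inverses and log-dets: Propositions 6 and 7 and Corollary 9, in the arXiv numbering used throughout. We know of no other proof of these results. The general theory of the EIM [6, 7, 8, 9] estimates the error on the functions given to the algorithm, whereas the quantity approximated here plays no part in the selection.

In this work, we prove both bounds under the same hypotheses and with smaller constants. The observation is that any linear map sending the selected vectors of monomials to the computed data also sends the EIM interpolant to the nonintrusive approximation. Two choices of this map give the two bounds. We keep the quantities and the interpolation operator of [4], which appear in the statements. As in [4], the underlying principle is Lebesgue's classical lemma.

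Two further assertions of [4] need correction.

- The bounds for exact interpolation use that the residual vanishes at full rank. This holds in the discrete norm on the multi-indices. With the $L^2$ norm on a neighborhood of them, which is the choice made in [4], both this fact and those bounds can fail. Our proof covers both norms, and the residual terms disappear whenever the residual is zero.
- Convergence is deduced in [4] from the boundedness of a factor $Z_N$. We recover this implication. However, the approximation can diverge under the remaining hypotheses, even when the mesh size of the parameter sample tends to zero. Sufficiently dense samples, together with a classical exchange step, restore convergence.

Sections 2 and 3 recall the method and its two applications. Section 4 states and proves the bounds, and Section 5 contains the counterexamples.

## 2 Approximation of powers of parametrized matrices

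Let $\mathcal P\subset\mathbb R^r$ be compact, with Lebesgue measure $|\mathcal P|>0$, and let
$$A_\mu=\sum_{l=1}^d\alpha_l(\mu)A_l\in\mathbb R^{\mathcal N\times\mathcal N},\qquad \mu\in\mathcal P,$$
where the $\alpha_l$ are continuous. For $m\in\mathbb N$, set
$$\kappa=\{k\in\mathbb N^d:\ k_1+\dots+k_d\le m\},\qquad Q=\#\kappa=\binom{m+d}{d},\qquad g_\mu(k)=\prod_{l=1}^d\alpha_l(\mu)^{k_l}.$$
A polynomial of degree at most $m$ in $\alpha(\mu)$, with scalar or matrix coefficients $T_k$, can be written $Xg_\mu$, where $Xu=\sum_{k\in\kappa}u(k)T_k$ is linear in $u$. This applies to $A_\mu^p$ for $p\le m$, because its entries are such polynomials.

Given pairs $(k_n,\mu_n)\in\kappa\times\mathcal P$, $1\le n\le N$, such that $F=(g_{\mu_j}(k_i))_{i,j}$ is invertible, define the coefficients and the residual by
$$\lambda(\mu)=F^{-1}\big(g_\mu(k_i)\big)_{1\le i\le N},\qquad R_\mu=\sum_{n=1}^N\lambda_n(\mu)g_{\mu_n}-g_\mu. \tag{1}$$
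The EIM starts from $N=0$. It repeatedly adds a pair maximizing $|R_\mu(k)|$ over $k\in\kappa$ and $\mu$ in a finite set $\mathcal P_{\rm sample}\subset\mathcal P$, as long as this maximum is nonzero. By the Schur complement formula, each step multiplies $|\det F|$ by the maximum, so $F$ stays invertible. The error bounds use nothing else about the selection.

In particular, the $g_{\mu_n}$ are linearly independent. Let $\hat Q\le Q$ be the dimension of the span of all the $g_\mu$ in $\mathbb R^\kappa$. If $N=\hat Q$, the $g_{\mu_n}$ form a basis of this span. Evaluation at the $k_i$ shows that the coordinates of $g_\mu$ are then the $\lambda_n(\mu)$, so
$$N=\hat Q\quad\Longrightarrow\quad R_\mu(k)=0\quad\text{for all }k\in\kappa,\ \mu\in\mathcal P. \tag{2}$$

The nonintrusive approximation of a quantity $\mathcal L_\mu$ is
$$\mathcal X^N_\mu=\sum_{n=1}^N\lambda_n(\mu)\mathcal L_{\mu_n}.$$

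## 3 Power algorithms

In both applications of [4], a truncated series gives a polynomial $X_mg_\mu$ of degree at most $m$ in $\alpha(\mu)$ that lies within a distance $C_1(m)$ of $\mathcal L_\mu$.

### 3.1 Inverse operators

Suppose that, for some invertible $\Psi$, the matrices $B_\mu=I-\Psi^{-1}A_\mu$ satisfy $\rho:=\sup_\mu\|B_\mu\|_2<1$. Fix an initial guess $Y_0$, and set $\epsilon_0=\sup_\mu\|Y_0-A_\mu^{-1}\|$ in the spectral or the Frobenius norm. Since $\Psi^{-1}=(I-B_\mu)A_\mu^{-1}$, the following sum telescopes:
$$X_mg_\mu:=B_\mu^mY_0+\sum_{j=0}^{m-1}B_\mu^j\Psi^{-1}=A_\mu^{-1}+B_\mu^m(Y_0-A_\mu^{-1}).$$
For $\mathcal L_\mu=A_\mu^{-1}$, in the chosen norm, we can therefore take
$$C_1(m)=\epsilon_0\rho^m. \tag{3}$$

### 3.2 Logarithm of the determinant

Suppose that the $A_\mu$ are symmetric with eigenvalues in $[\rho_0,\rho_M]$, where $\rho_0>0$. The eigenvalues of $B_\mu=I-A_\mu/\rho_M$ lie in $[0,\sigma]$, where $\sigma=1-\rho_0/\rho_M<1$. Hence
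$$\mathcal L_\mu:=\log\det A_\mu=\mathcal N\log\rho_M-\sum_{j\ge1}\frac{\operatorname{tr}B_\mu^j}{j}.$$
For $m\ge1$, let $X_mg_\mu$ consist of the constant and the terms with $j<m$. The remainder is at most $\frac{\mathcal N}{m}\sum_{j\ge m}\sigma^j$ in modulus, so we can take
$$C_1(m)=\frac{\mathcal N}{m}\,\frac{\rho_M}{\rho_0}\,\sigma^m. \tag{4}$$

## 4 Error bounds and convergence

### 4.1 Setting

Let $\mathcal U$ be the span of the functions $g_\mu$ on a set $K\supset\kappa$. Endow it with any inner product $(\cdot,\cdot)$ for which $\mu\mapsto g_\mu$ is continuous. Two cases are of interest.

- The *continuous product*, used in [4], is that of $L^2(K)$, where $K$ is a bounded neighborhood of $\kappa$ in $\mathbb R^d$. It requires $\alpha_l>0$, so that real powers are defined.
- The *discrete product* is the Euclidean product on $K=\kappa$.

Let $V$ be a normed space of finite dimension $s$. For a continuous function $v$ from $\mathcal P$ to a normed space, write
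$$\|v\|_\infty=\sup_{\mu\in\mathcal P}\|v(\mu)\|,\qquad \|v\|_{\mathcal P}^2=\frac1{|\mathcal P|}\int_{\mathcal P}\|v(\mu)\|^2\,d\mu.$$
For a linear map $X:\mathcal U\to V$, we write $Xg$ and $XR$ for the functions $\mu\mapsto Xg_\mu$ and $\mu\mapsto XR_\mu$. We are given $\mathcal L\in\mathcal C^0(\mathcal P,V)$ and a linear map $X_m:\mathcal U\to V$ such that $X_mg$ is continuous and
$$\|\mathcal L-X_mg\|_\infty\le C_1(m).$$

We now recall the quantities in which the bounds of [4] are expressed. Let $\xi_1,\dots,\xi_N$ be orthonormal eigenvectors of the Gram matrix of the $g_{\mu_p}$, with eigenvalues $N\tau_1\ge\dots\ge N\tau_N>0$. The Proper Orthogonal Decomposition (POD) modes are $\Phi_n=(N\tau_n)^{-1/2}\sum_p\xi_{n,p}\,g_{\mu_p}$. The eigenvalue equation reads
$$(g_{\mu_p},\Phi_n)=\sqrt{N\tau_n}\;\xi_{n,p}. \tag{5}$$
It shows that the $\Phi_n$ form an orthonormal basis of $W=\operatorname{Span}(g_{\mu_1},\dots,g_{\mu_N})$, and that $\tau_n=\frac1N\sum_p(g_{\mu_p},\Phi_n)^2$. Set
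$$Z_N=\frac1{N|\mathcal P|}\int_{\mathcal P}\sum_{n=1}^N\frac{(g_\mu,\Phi_n)^2}{\tau_n}\,d\mu,\qquad \delta_N^2=\int_{\mathcal P}\|R_\mu\|_{\mathcal U}^2\,d\mu,\qquad \eta_N=\frac{\delta_N}{\sqrt{|\mathcal P|\,\tau_N}}.$$
We call the EIM *exact* if $\delta_N=0$. By (2), this holds for the discrete product when $N=\hat Q$.

For $v\in\mathcal C^0(\mathcal P,V)$, let $E_v:\mathcal U\to V$ be the unique linear map such that
$$E_vg_{\mu_n}=v(\mu_n)\quad(1\le n\le N),\qquad E_v=0\ \text{ on }W^\perp, \tag{6}$$
and set
$$\theta=\inf_{v\in\mathcal C^0(\mathcal P,V)}\|\mathcal L-E_vg\|_\infty.$$
This is the number $\theta^{sN}_{\mathcal L}$ of [4], defined there as the uniform distance from $\mathcal L$ to the range of the operator
$$(\mathcal J^Nv)(\mu)=\sum_{n,p}(g_\mu,\Phi_n)(G^{-1})_{np}\,v(\mu_p),\qquad G_{np}=(g_{\mu_n},\Phi_p).$$
Indeed, the map $u\mapsto\sum_{n,p}(u,\Phi_n)(G^{-1})_{np}\,v(\mu_p)$ satisfies (6), so $\mathcal J^Nv=E_vg$.

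### 4.2 Main results

**Proposition 1.** *In the setting of Section 4.1, for all $m$ and $1\le N\le\hat Q$,*
$$\|\mathcal X^N-\mathcal L\|_{\mathcal P}^2\le4(1+NZ_N)\,\theta^2+2\eta_N^2\|\mathcal L\|_\infty^2.$$
*If $\delta_N=0$, the bound is $4(1+NZ_N)\,\theta^2$.*

**Proposition 2.** *In the setting of Section 4.1, for all $m$ and $1\le N\le\hat Q$,*
$$\|\mathcal X^N-\mathcal L\|_{\mathcal P}^2\le3C_1(m)^2\big(1+2NZ_N+2\eta_N^2\big)+3\|X_mR\|_{\mathcal P}^2.$$
*If $\delta_N=0$, the bound is $3C_1(m)^2(1+2NZ_N)$.*

**Corollary 3.** *Suppose that $\delta_N=0$, as is the case for $N=\hat Q$ with the discrete product.*

- *Under the assumptions of Section 3.1,*
$$\|\mathcal X^N-A^{-1}\|_{\mathcal P}^2\le3\epsilon_0^2\rho^{2m}(1+2QZ_N).$$
- *Under the assumptions of Section 3.2,*
$$\|\mathcal X^N-\log\det A\|_{\mathcal P}^2\le3\,\frac{\mathcal N^2}{m^2}\,\frac{\rho_M^2}{\rho_0^2}\Big(1-\frac{\rho_0}{\rho_M}\Big)^{2m}(1+2QZ_N).$$

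*Both bounds tend to zero as $m\to\infty$ if $Z_N$ is bounded, or more generally if $Z_N\le e^{o(m)}$.*

The bounds of [4, Propositions 6 and 7] follow by enlarging $NZ_N$ to $N^2Z_N$ and $2\eta_N^2$ to $8N\eta_N^2$. Those of [4, Corollary 9] follow by enlarging $Q$ to $P_d(m)^2$, where $P_d(m)$ is a polynomial upper bound for $Q$.

### 4.3 Technical proofs

**Intermediate result 4.** *For every $v\in\mathcal C^0(\mathcal P,V)$,*
$$\|E_vg\|_{\mathcal P}\le\sqrt{NZ_N}\,\|v\|_\infty,\qquad \|E_vR\|_{\mathcal P}\le\eta_N\|v\|_\infty.$$

**Proof of Intermediate result 4.** Let $u\in\mathcal U$ have orthogonal projection $\sum_pa_pg_{\mu_p}$ on $W$. Then $E_vu=\sum_pa_pv(\mu_p)$, so the Cauchy–Schwarz inequality gives $\|E_vu\|^2\le N|a|^2\|v\|_\infty^2$, where $|a|$ is the Euclidean norm. By (5), $(u,\Phi_n)=\sqrt{N\tau_n}\;a\cdot\xi_n$. Since the $\xi_n$ form an orthonormal basis of $\mathbb R^N$,
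$$N|a|^2=\sum_{n=1}^N\frac{(u,\Phi_n)^2}{\tau_n}. \tag{7}$$
For $u=g_\mu$, the mean of this sum over $\mathcal P$ is $NZ_N$ by definition. For $u=R_\mu$, Bessel's inequality bounds the sum by $\|R_\mu\|_{\mathcal U}^2/\tau_N$, whose mean is $\eta_N^2$. ∎

**Proof of Propositions 1 and 2.** Let $X:\mathcal U\to V$ be linear with $Xg$ continuous, and put $w=\mathcal L-Xg$. The linear map $X+E_w$ sends each $g_{\mu_n}$ to $\mathcal L_{\mu_n}$. It therefore sends $g_\mu+R_\mu=\sum_n\lambda_n(\mu)g_{\mu_n}$ to $\mathcal X^N_\mu$. Subtracting $\mathcal L=Xg+w$ gives
$$\mathcal X^N-\mathcal L=E_wg-w+(X+E_w)R. \tag{8}$$

For Proposition 1, take $X=E_v$ with $v$ arbitrary. Then $X+E_w$ vanishes on $W^\perp$, so it equals $E_{\mathcal L}$. Apply Intermediate result 4 to (8), and take the infimum over $v$:
$$\|\mathcal X^N-\mathcal L\|_{\mathcal P}\le\big(1+\sqrt{NZ_N}\big)\theta+\eta_N\|\mathcal L\|_\infty.$$

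For Proposition 2, take $X=X_m$, so that $\|w\|_\infty\le C_1(m)$. Intermediate result 4 now gives
$$\|\mathcal X^N-\mathcal L\|_{\mathcal P}\le C_1(m)+\big(\sqrt{NZ_N}+\eta_N\big)C_1(m)+\|X_mR\|_{\mathcal P}.$$

Square both inequalities, using $(x+y)^2\le2(x^2+y^2)$ and $(x+y+z)^2\le3(x^2+y^2+z^2)$. If $\delta_N=0$, then $R_\mu=0$ for almost every $\mu$, so $\eta_N$ and $\|X_mR\|_{\mathcal P}$ vanish. ∎

**Proof of Corollary 3.** Insert (3) and (4) into Proposition 2, and use $N\le Q$. The last assertion holds because $Q$ is a polynomial in $m$, while $\rho<1$ and $\sigma<1$. ∎

### 4.4 Comments

The proof in [4] rests on a chain of estimates for the entries of $G^{-1}$, a separate bound on the projected residual, and the projector property of $\mathcal J^N$. It then splits the error differently for each proposition. Identity (7) replaces the first two ingredients. Identity (8) replaces the projector argument and both splittings.

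Identity (7) also explains $Z_N$: it is the mean of $|a(\mu)|^2$, where $a(\mu)$ is the vector of least-squares coefficients of $g_\mu$ on the $g_{\mu_n}$. When the EIM is exact, $a=\lambda$ almost everywhere, and
$$Z_N=\frac1{|\mathcal P|}\int_{\mathcal P}\sum_{n=1}^N\lambda_n(\mu)^2\,d\mu. \tag{9}$$
Thus $Z_N$ is a mean-square analogue of a Lebesgue constant.

It can be controlled by two known devices: admissible meshes [3] and maximum-volume exchanges [5]. Li, Wang and Zhang [7] recently used such exchanges to stabilize the EIM. Suppose that
$$\|p\|_\infty\le2\max_{\mathcal P_{\rm sample}}|p|\quad\text{for every real polynomial $p$ of degree at most $m$ in }\alpha(\mu). \tag{10}$$
For a given $m$, this holds for every sufficiently dense sample, because the unit ball of this finite-dimensional space is equicontinuous.

**Proposition 5.** *Use the discrete product and assume (10). Run the EIM until the residual vanishes on the sample. Then, while $|\lambda_n(\mu)|>2$ for some $n$ and some $\mu\in\mathcal P_{\rm sample}$, replace $\mu_n$ by $\mu$ and recompute (1). This procedure terminates, with $N=\hat Q$, $Z_N\le16Q$ and*
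$$\|\mathcal X^N-\mathcal L\|_\infty\le(1+4Q)\,C_1(m).$$
*If (10) holds for each $m$, the modified method therefore converges uniformly under the assumptions of Section 3.1 or 3.2.*

**Proof of Proposition 5.** By (10), the functions $\mu\mapsto R_\mu(k)$ vanish on all of $\mathcal P$, so $N=\hat Q$. By Cramer's rule, an exchange multiplies $|\det F|$ by $|\lambda_n(\mu)|>2$. Hence $F$ stays invertible, and the exchanges stop because the sample is finite. At that point (10) gives $\|\lambda_n\|_\infty\le4$, and (2) still gives $R=0$. The claims follow from (9), and from (8) with $X=X_m$, in which $E_wg_\mu=\sum_n\lambda_n(\mu)w(\mu_n)$. ∎

The exchanges involve only the function $g$, so the method remains nonintrusive. We do not decide whether they can be omitted under (10). A related question on multivariate Leja points is raised in [2, Section 11].

## 5 Counterexamples

This section justifies the two corrections announced in the introduction. It is not used in the proofs above. The mechanism is Runge's phenomenon; see [10] for general limitations of equispaced samples.

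Take $r=d=\mathcal N=1$, $\mathcal P=[0,T]$ and $A_\mu=\alpha_1(\mu)=e^\mu$. Section 3.1 applies with $\Psi=e^T$ and $Y_0=0$, which give $\rho=1-e^{-T}$ and $\epsilon_0=1$. The optimal choices made in [4] can only decrease these two numbers. Section 3.2 applies with $\rho_0=1$.

Fix any integer $q\ge1$, and for $m\ge1$ take the uniform grid
$$\mathcal P_{\rm sample}=\{T-jh:\ 0\le j\le qm\},\qquad h=\frac{T}{qm}.$$
The values $g_\mu(k)=e^{k\mu}$ on $\kappa\times\mathcal P_{\rm sample}$ form a Vandermonde matrix, so the EIM reaches $N=\hat Q=m+1$. The approximation is then Lagrange interpolation in $x=e^\mu$ at the nodes $x_n=e^{\mu_n}$.

For $t\ge0$, the interpolation error of $1/(x+t)$ is
$$D_t(\mu)=\frac1{x+t}\prod_{n=1}^{m+1}\frac{x_n-x}{x_n+t}.$$
Indeed, the error multiplied by $x+t$ is a polynomial of degree at most $m+1$ that vanishes at the nodes and equals $1$ at $x=-t$. In particular, the error for $A_\mu^{-1}$ has modulus
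$$|D_0(\mu)|=e^{-\mu}\prod_{n=1}^{m+1}\big|e^{\mu-\mu_n}-1\big|. \tag{11}$$
The estimates below hold whichever $m+1$ distinct grid points are selected.

### 5.1 Divergence of the approximation

Let $T=3q$, so that $h=3/m$, and let $\mu\in[T-2h/3,\,T-h/3]$. The factor in (11) associated with the grid point $T-jh$ is at least $h/6$ for $j=0$, at least $h/3$ for $j=1$, and at least $(j-1)h$ for $j\ge2$. These lower bounds increase with $j$. Using $m!\ge(m/e)^m$, we obtain
$$|D_0(\mu)|\ge e^{-T}\,\frac{h^{m+1}(m-1)!}{18}\ge\frac{e^{-T}}{6m^2}\Big(\frac3e\Big)^m$$
on an interval of length $1/m$. The mean-square error for the inverse thus tends to infinity with $m$.

For the log-det, write $\log x=\int_0^\infty\big(\frac1{1+t}-\frac1{x+t}\big)\,dt$. Interpolation reproduces constants, so the error is $-\int_0^\infty D_t(\mu)\,dt$. The sign of $D_t(\mu)$ does not depend on $t$. Since $x\ge1$ and $x_n\ge1$, we also have $|D_t(\mu)|\ge(1+t)^{-m-2}|D_0(\mu)|$. The error therefore has modulus at least $|D_0(\mu)|/(m+1)$, and it diverges in mean square too.

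Consequently, the convergence statement that ends [4, Corollary 9] needs an additional hypothesis. By Corollary 3, the factor $Z_N$ for the discrete product is unbounded in this example.

### 5.2 Full rank with the continuous product

Distinct exponentials $k\mapsto e^{k\mu}$ are linearly independent on any interval. Hence $\delta_N>0$ for the continuous product, although $N=\hat Q$. We show that the terms containing $\delta_N$ cannot be discarded.

Consider the inverse, fix $m=2q$ and let $T\to\infty$. For $h\ge3$ and $\mu\in[T-2,T-1]$, the factor in (11) associated with $T-jh$ is at least $e^{jh-3}$. The selected indices $j$ sum to at least $m(m+1)/2$, and $hm(m+1)/2=T+T/m$. Therefore
$$|D_0(\mu)|\ge e^{T/m-3(m+1)},$$
and the mean-square error tends to infinity with $T$. On the other hand, $\theta\le\|\mathcal L\|_\infty=1$ and $C_1(m)\le1$.

It remains to choose $K$ so that $Z_N$ stays bounded. First use the inner product of $L^2(-1/T,1/T)$. The change of variables $(k,\mu)\mapsto(Tk,\mu/T)$ preserves $e^{k\mu}$ and multiplies the inner product by a constant, so it preserves least-squares coefficients. By Section 4.4, $Z_N$ then depends only on the numbers $\mu_n/T$. These lie in a fixed finite set, so $Z_N$ is bounded independently of $T$.

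Now add intervals around $1,\dots,m$ to $(-1/T,1/T)$, to obtain a neighborhood $K$ of $\kappa$. If these intervals are short enough, $Z_N$ changes by less than $1$, because least-squares coefficients depend continuously on the inner products.

With this $K$, the right-hand sides stated for $N=\hat Q$ in [4, Propositions 6 and 7], and for the inverse in [4, Corollary 9], remain bounded while the error diverges. Exactness in these statements must therefore be understood as $\delta_N=0$, which is the property used in their original proofs.

## Conclusion

Both error bounds of [4] follow, with smaller constants, from identities (7) and (8). Their versions for exact interpolation hold whenever $\delta_N=0$, in particular at full rank with the discrete product. Under the assumptions of Section 3, the full-rank approximations of inverses and log-dets converge if the corresponding $Z_N$ grows subexponentially. This condition can fail on uniform grids, and it is guaranteed by samples satisfying (10) together with the exchange step.
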